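\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\diam}{diam}

\title{Uniform length bounds and the Newton limit for nonsmooth nonconvex dynamical systems with Hessian driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the first order form
\[
\left\{\begin{array}{l}
\dot x(t)+\gamma\partial F(x(t))+ax(t)+by(t)\ni 0,\\
\dot y(t)+ax(t)+by(t)=0
\end{array}\right.
\]
of the inertial dynamics with Hessian driven damping, for a nonsmooth nonconvex function $F$ definable in an o-minimal structure. We prove that the length of every arc of $x$ is at most $C(\zeta+\zeta^{-1})$ times its diameter, where $\zeta=\sqrt{1+a/b}$. The constant $C$ is independent of $a,b,\gamma$ and of the initial data, and it is uniform over definable families of functions. As $\zeta\to0$, the order $\zeta^{-1}$ is attained by a harmonic oscillator. We deduce that, as $\gamma\to+\infty$, uniformly bounded trajectories converge along subsequences to a Newton flow with finitely many jumps. Along this flow the function values converge exponentially, whatever the \L{}ojasiewicz exponent. The main tool is an extension of Kurdyka's length theorem to energies with an arbitrary definable dependence on time.

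\section{Introduction}

For a $C^2$ function $F:\R^n\to\R$ and parameters $b,\gamma>0$ and $a>-b$, the equation
\begin{equation}\label{din}
\ddot x(t)+(a+b)\dot x(t)+\gamma\nabla^2F(x(t))\dot x(t)+b\gamma\nabla F(x(t))=0
\end{equation}
goes back to Alvarez, Attouch, Bolte and Redont \cite{aabr}. The Hessian term has two purposes. It should suppress the oscillations that inertial systems develop on ill-conditioned functions. For large $\gamma$, it should also turn \eqref{din} into a well-posed substitute for the continuous Newton method
\begin{equation}\label{newton}
\nabla^2F(x(t))\dot x(t)+b\nabla F(x(t))=0,
\end{equation}
which breaks down where the Hessian is singular.

Equation \eqref{din} can be written as a first order system containing no Hessian \cite{aabr}. This leads to two extensions to objectives $F=f+\Phi$, with $f$ convex and nonsmooth and $\Phi$ smooth. One uses the subdifferential (see \cite{amr,apr,cbfp}):
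\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)+\gamma\partial F(x(t))+ax(t)+by(t)\ni 0,\\
\dot y(t)+ax(t)+by(t)=0.
\end{array}\right.
\end{equation}
The other, due to Bo\c t and Csetnek \cite{bc}, replaces the first line by
\begin{equation}\label{prox}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big].
\end{equation}
The two agree when $f=0$. In \cite{bc}, which is our starting point, bounded trajectories are shown to have finite length under a Kurdyka-\L{}ojasiewicz (KL) assumption and restrictions on the parameters, and rates are derived from the \L{}ojasiewicz exponent. Further nonconvex results are in \cite{amt,cbfp,mfo}.

These convergence theorems treat one function and one choice of parameters at a time. Theorems of the same kind hold without the Hessian term \cite{bbj}, so they do not tell whether this term serves its two purposes. For quadratic functions it does. A mode of curvature $k>0$ has in \eqref{din} the damping ratio
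\begin{equation}\label{zeta}
\frac{a+b+\gamma k}{2\sqrt{b\gamma k}}\ \geq\ \zeta:=\sqrt{1+\frac ab},
\end{equation}
so it dies out after $O(1+\zeta^{-1})$ oscillations, however stiff or flat it is. The approximation of \eqref{newton} by systems of type \eqref{din} is known under strong convexity \cite{aabr,cafo}.

We show that both purposes are served for nonsmooth nonconvex functions definable in an o-minimal structure, for instance semi-algebraic ones. Theorem \ref{length} states that every solution of \eqref{sys} satisfies, on every time interval,
\begin{equation}\label{main}
\int_{t_1}^{t_2}\|\dot x(t)\|\,dt\leq C\left(\zeta+\frac1\zeta\right)\diam x([t_1,t_2]).
\end{equation}
One constant works for all parameters, all initial data and all members of a definable family. For polynomials, $C$ depends only on the degree and on $n$. No Lipschitz constant, condition number or KL constant enters. For small $\zeta$, trajectories on such a landscape therefore oscillate, up to a constant factor, no more than on the worst quadratic. Theorem \ref{limit} uses \eqref{main} to let $\gamma\to+\infty$. The limit curves solve the nonsmooth form of \eqref{newton} between finitely many jumps, with no convexity, nondegeneracy or genericity assumption. The KL property alone does not suffice for these conclusions (Remark \ref{notkl}).

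The obstacle to a uniform KL argument is that $y$ is not bounded in terms of $x$; in the Newton regime it has size $\gamma$. We move its unbounded part into the objective, which then depends on time. Uniform length bounds are known for autonomous definable gradient flows, by Kurdyka \cite{kur} and D'Acunto and Kurdyka \cite{dk}. Daniilidis and Drusvyatskiy \cite{dd} bounded the length of definable sweeping processes. The classical results for nonautonomous gradient flows need a perturbation that decays fast enough \cite{cj}. For the singularly perturbed flow $\varepsilon\dot x=-\nabla_xE(t,x)$, the absence of a length bound uniform in $\varepsilon$ is a known difficulty. It is circumvented in \cite{ar} by assuming that critical points are isolated; see \cite{ars} for recent work in infinite dimensions. Theorem \ref{kl} supplies such a bound for every definable energy.

Its proof selects, as in \cite{kur,dk}, a point of almost minimal slope on each level set. Since time varies too, these points form a surface rather than a curve. The length of the trajectory is bounded by the integral of a $1$-form in the plane of times and energy values. Green's formula then bounds this integral by the area of a bounded definable surface. To our knowledge this last step is new.

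\section{Preliminaries}

For $H:\R^N\to\R\cup\{+\infty\}$ and $z\in\dom H$, the Fr\'echet subdifferential $\hat\partial H(z)$ consists of the vectors $\xi$ with $H(z')\geq H(z)+\ip{\xi}{z'-z}+o(\|z'-z\|)$ as $z'\to z$. It is empty outside $\dom H$. If $z(\cdot)$ and $H(z(\cdot))$ are differentiable at $s$, then using this inequality on both sides of $s$ gives
\begin{equation}\label{chain}
\frac{d}{ds}H(z(s))=\ip{\xi}{z'(s)}\qquad\forall\xi\in\hat\partial H(z(s)).
\end{equation}

We call $F$ \emph{composite} if $F=f+\Phi$, where $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\Phi$ is of class $C^1$. Its Fr\'echet and limiting subdifferentials both equal $\partial F=\partial f+\nabla\Phi$, and we write $\crit F=\{x:0\in\partial F(x)\}$. The convex subgradient inequality yields
\begin{equation}\label{closed}
g_k\in\partial F(x_k),\ \ (x_k,g_k)\to(x,g)\quad\Longrightarrow\quad g\in\partial F(x),\ \ F(x_k)\to F(x).
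\end{equation}
The following chain rule is \cite[Lemme 3.3]{brezis} together with the classical rule for $\Phi$.

\begin{lemma}\label{brezis}
Let $F$ be composite, $x\in H^1(t_1,t_2;\R^n)$ and $g\in L^2(t_1,t_2;\R^n)$, with $g(t)\in\partial F(x(t))$ almost everywhere. Then $F\circ x$ is absolutely continuous, with derivative $\ip{g}{\dot x}$ almost everywhere.
\end{lemma}

We fix an o-minimal structure on the real field; see \cite{dm}. Examples are the semi-algebraic sets and the globally subanalytic sets. The latter structure contains the restrictions of analytic functions to compact balls. A family of sets or maps indexed by a finite dimensional parameter $q$ is \emph{definable} if it is definable jointly in $q$ and the other variables. Objects described by first order formulas in definable data, such as infima and Fr\'echet subdifferentials, are definable. We use the following standard facts \cite{dm}.

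\begin{itemize}
\item[(D1)] A definable subset of $\R$ is a finite union of points and intervals. In a definable family of sets, the number of connected components is bounded.
\item[(D2)] A definable family of nonempty sets has a definable selection.
\item[(D3)] A definable function of one variable is $C^2$ outside finitely many points and has one-sided limits in $[-\infty,+\infty]$. For a definable family of maps on subsets of $\R^2$, each domain splits into a bounded number of \emph{cells}, depending definably on the parameter, on which the map is $C^2$. A cell is a subset of a vertical line, the graph of a $C^2$ function on an open interval $I$, or a band $\{(t,c):t\in I,\ \alpha(t)<c<\beta(t)\}$. Here $\alpha<\beta$, and each of them is $C^2$ or identically infinite.
\end{itemize}

Adjoining the exponential function to an o-minimal structure gives an o-minimal structure \cite{spe}. In a \emph{polynomially bounded} structure, such as the two examples above, a positive definable function of $\tau$ is asymptotic to a constant times a power of $\tau$ as $\tau\downarrow0$ \cite{dm}.

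\begin{lemma}\label{area}
Let $j\in\{1,2\}$ and let $\psi_q:U_q\to\R^j$ be a uniformly bounded definable family of $C^1$ maps on open sets $U_q\subseteq\R^j$. Then $\sup_q\int_{U_q}|\det D\psi_q|<+\infty$. In particular, the curves of a uniformly bounded definable family have uniformly bounded length.
\end{lemma}

\begin{proof}
On the set where $\det D\psi_q\neq0$, the fibers of $\psi_q$ are discrete, so their cardinality is bounded by (D1). The area formula gives the first claim. For the second, apply the case $j=1$ to each coordinate.
\end{proof}

\section{Asymptotic analysis}

From now on $F$ is composite, $b,\gamma>0$, $a>-b$, and $\zeta$ is defined by \eqref{zeta}. A \emph{solution} of \eqref{sys} is a pair with $x$ of class $H^1$ on compact intervals and $y$ of class $C^1$ that satisfies the system almost everywhere. Thus
\[
g(t):=\gamma^{-1}\big(\dot y(t)-\dot x(t)\big)\in\partial F(x(t))\quad\text{for almost every }t.
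\]
If $\nabla\Phi$ is Lipschitz continuous, then \eqref{sys} is a Lipschitz perturbation of a convex subgradient flow. It then has a unique global solution for all initial data in $\dom F\times\R^n$ (see \cite{brezis,amr}). The length estimates below do not need this assumption.

\subsection{Energies depending on time}

For $H:\R\times\R^N\to\R\cup\{+\infty\}$ and $(t,c)\in\R^2$ put
\[
\Gamma(t,c)=\big\{(z,p,\xi):\ \|z\|\leq1,\ H(t,z)=c,\ (p,\xi)\in\hat\partial H(t,z)\big\}.
\]
For smooth $H$, $p$ is the time derivative and $\xi$ is the spatial gradient. Let $\kappa_H(t)$ be the least $k\geq0$ such that
\begin{equation}\label{two}
|p-p'|\leq k\big(\|\xi\|+\|\xi'\|\big)\qquad\forall c\in\R\quad\forall (z,p,\xi),(z',p',\xi')\in\Gamma(t,c),
\end{equation}
with $\kappa_H(t)=+\infty$ if there is none. Our first lemma adapts the selection argument of \cite{dd}. In it, any fixed ball may replace the unit ball.

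\begin{lemma}\label{twopoint}
For every definable family $(H_q)$ one has $\sup_q\int_\R\kappa_{H_q}(t)\,dt<+\infty$.
\end{lemma}

\begin{proof}
Let $M>0$ be an additional parameter, and put $k=\min\{\kappa_{H_q}/2,M\}$. Where $\kappa_{H_q}(t)>0$, inequality \eqref{two} fails with the constant $k(t)$. By (D2) we can choose a level $c(t)$ and two violating triples, definably in $(q,M,t)$. They are $C^1$ outside finitely many times, and \eqref{chain} gives
\[
p+\ip{\xi}{\dot z}=\dot c=p'+\ip{\xi'}{\dot z'}.
\]
Hence
\[
k(\|\xi\|+\|\xi'\|)<|p-p'|\leq(\|\dot z\|+\|\dot z'\|)(\|\xi\|+\|\xi'\|),
\]
so $k<\|\dot z\|+\|\dot z'\|$. By Lemma \ref{area}, $\int_\R k$ is bounded independently of $q$ and $M$. Now let $M\to+\infty$.
\end{proof}

\begin{theorem}\label{kl}
Let $H_q:\R\times\R^N\to\R\cup\{+\infty\}$ be a definable family of functions and let $\vartheta_q$ be a definable family of increasing homeomorphisms of $[0,+\infty)$. There is a constant $C$ with the following property. Suppose that, for some $q$,
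\begin{itemize}
\item[(i)] $z:[t_1,t_2]\to\R^N$ takes values in a ball of radius $R>0$;
\item[(ii)] $c(t):=H_q(t,z(t))$ is absolutely continuous;
\item[(iii)] $p,\xi$ are measurable and, for almost every $t$, $(p(t),\xi(t))\in\hat\partial H_q(t,z(t))$ and
\begin{equation}\label{diss}
\dot c(t)\leq p(t)-\|\xi(t)\|\,\vartheta_q(\|\xi(t)\|).
\end{equation}
\end{itemize}
Then $\displaystyle\int_{t_1}^{t_2}\vartheta_q(\|\xi(t)\|)\,dt\leq CR$.
\end{theorem}

\begin{proof}
Add the center $z_0$ and the radius $R$ to the parameters. Replacing $H_q(t,z)$ by $H_q(t,z_0+Rz)$ and $\vartheta_q(r)$ by $\vartheta_q(r/R)/R$ reduces the claim to the unit ball. We drop the index $q$. The selections below are made definably in $q$ and without reference to the curve $z$. The letter $C$ denotes constants depending on the families only.

\emph{Step 1: a pointwise estimate.} Put $\kappa(t)=\kappa_H(t)+(1+t^2)^{-1}$. By Lemma \ref{twopoint}, $\int_\R\kappa\leq C$, so by (D1) $\kappa$ is finite outside finitely many times. On the set
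\[
\Omega=\{(t,c):\kappa(t)<+\infty,\ \Gamma(t,c)\neq\emptyset\}
\]
define
\[
\mu(t)=\vartheta^{-1}(2\kappa(t))>0,\qquad
\ell(t,c)=\max\Big\{\mu(t),\ \inf_{(z,p,\xi)\in\Gamma(t,c)}\|\xi\|\Big\}.
\]
Choose a definable map $(Z,P,\Xi)$ on $\Omega$ with $(Z,P,\Xi)(t,c)\in\Gamma(t,c)$ and $\|\Xi\|\leq2\ell$. Put $W=\Xi/\ell$. Then $\|Z\|\leq1$ and $\|W\|\leq2$.

For almost every $t\in[t_1,t_2]$ the point $(t,c(t))$ lies in $\Omega$. Set
\[
\Lambda(t)=\frac{\dot c(t)-P(t,c(t))}{\ell(t,c(t))}.
\]
By \eqref{two}, $p-P\leq\kappa(\|\xi\|+2\ell)$. With \eqref{diss} this gives
\[
\Lambda\leq2\kappa+\frac{\|\xi\|}{\ell}\big(\kappa-\vartheta(\|\xi\|)\big).
\]
If $\|\xi\|\geq\mu$, then $\ell\leq\|\xi\|$ and $\kappa\leq\vartheta(\|\xi\|)/2$, so $\Lambda\leq2\kappa-\vartheta(\|\xi\|)/2$. If $\|\xi\|<\mu$, then $\Lambda\leq3\kappa$ and $\vartheta(\|\xi\|)<2\kappa$. In both cases
\begin{equation}\label{point}
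\vartheta(\|\xi\|)\leq8\kappa-2\Lambda.
\end{equation}

Split $\Omega$ into a bounded number of cells on which $Z,P,\Xi,\ell$ are $C^2$. It suffices to bound the integral of $\vartheta(\|\xi\|)$ over the times at which $(t,c(t))$ lies in a given cell. Cells contained in vertical lines contribute nothing.

\emph{Step 2: graphs.} Let the cell be the graph of $\alpha$. Almost everywhere on $\{t:c(t)=\alpha(t)\}$ we have $\dot c=\dot\alpha$. Applying \eqref{chain} to the identity $H(t,Z(t,\alpha(t)))=\alpha(t)$, we find there
\[
\Lambda(t)=\Big\langle W(t,\alpha(t)),\frac{d}{dt}Z(t,\alpha(t))\Big\rangle .
\]
By Lemma \ref{area}, the integral of $|\Lambda|$ over this set is at most $C$. The required bound follows from \eqref{point}.

\emph{Step 3: bands.} Let the cell be $U=\{(t,c):t\in I,\ \alpha(t)<c<\beta(t)\}$. Differentiating $H(t,Z(t,c))=c$ in each variable by \eqref{chain}, we obtain
\[
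A:=\ip{W}{\partial_tZ}=-\frac P\ell,\qquad B:=\ip{W}{\partial_cZ}=\frac1\ell .
\]
The expression
\[
\partial_tB-\partial_cA=\sum_{i=1}^N\big(\partial_tW_i\,\partial_cZ_i-\partial_cW_i\,\partial_tZ_i\big)
\]
is the sum of the Jacobians of the bounded maps $(W_i,Z_i)$. Moreover $B\leq2\|\partial_cZ\|$. Lemma \ref{area} therefore gives
\begin{equation}\label{curl}
\iint_U|\partial_tB-\partial_cA|\,dt\,dc\leq C,\qquad
\sup_{t\in I}\int_{\alpha(t)}^{\beta(t)}B(t,c)\,dc\leq C.
\end{equation}

The path $(t,c(t))$ may enter and leave $U$ infinitely often, so we truncate it. For small $\delta>0$ choose $C^2$ functions with $\alpha<\alpha_\delta<\beta_\delta<\beta$, definable jointly in $(q,\delta,t)$, such that $\alpha_\delta\downarrow\alpha$ and $\beta_\delta\uparrow\beta$ as $\delta\downarrow0$. Convex combinations of $\alpha$ and $\beta$ will do if both are finite. If only $\alpha$ is finite, take $\alpha+\delta$ and $\alpha+1/\delta$; the other cases are similar. Fix a compact interval $I'\subseteq I\cap[t_1,t_2]$ and put
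\[
k=\min\{\max\{c,\alpha_\delta\},\beta_\delta\},\qquad T=\{t\in I':\alpha_\delta(t)<c(t)<\beta_\delta(t)\}.
\]
For an absolutely continuous function $\varphi$ with graph in $U$, write
\[
\omega[\varphi](t)=A(t,\varphi(t))+B(t,\varphi(t))\dot\varphi(t)=\Big\langle W(t,\varphi(t)),\frac{d}{dt}Z(t,\varphi(t))\Big\rangle .
\]
By Lemma \ref{area}, the integrals of $|\omega[\alpha_\delta]|$ and $|\omega[\beta_\delta]|$ are at most $C$, uniformly in $\delta$. The function $k$ is absolutely continuous on $I'$, and the region between the graphs of $\alpha_\delta$ and $k$ over $I'$ is a compact subset of $U$. Hence, almost everywhere on $I'$,
\[
\frac{d}{dt}\int_{\alpha_\delta(t)}^{k(t)}B(t,s)\,ds
=\omega[k]-\omega[\alpha_\delta]+\int_{\alpha_\delta(t)}^{k(t)}(\partial_tB-\partial_cA)(t,s)\,ds .
\]
Integrating and using \eqref{curl}, we get $|\int_{I'}\omega[k]|\leq C$.

Almost everywhere on $T$ we have $\omega[k]=\Lambda$. Almost everywhere on $I'\setminus T$, $\omega[k]$ equals $\omega[\alpha_\delta]$ or $\omega[\beta_\delta]$. Thus $|\int_T\Lambda|\leq C$, and \eqref{point} yields $\int_T\vartheta(\|\xi\|)\leq C$. Let $\delta\downarrow0$ and let $I'$ exhaust $I\cap[t_1,t_2]$. Monotone convergence finishes the proof.
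\end{proof}

The following consequence is the variation bound for singularly perturbed gradient flows mentioned in the introduction.

\begin{corollary}\label{viscous}
Let $I$ be an open interval and let $E(t,x)=f(x)+\Psi(t,x)$ be definable, with $f$ proper, convex and lower semicontinuous, and $\Psi\in C^1(I\times\R^n)$. There is $C$ such that, for all $\varepsilon>0$ and $[t_1,t_2]\subset I$, every $H^1$ solution of $\varepsilon\dot x\in-\partial_xE(t,x)$ satisfies
\[
\int_{t_1}^{t_2}\|\dot x(t)\|\,dt\leq C\diam x([t_1,t_2]).
\]
\end{corollary}

\begin{proof}
Take $H=E$, extended by $+\infty$ for $t\notin I$, and $\vartheta_\varepsilon(r)=r/\varepsilon$. By Lemma \ref{brezis}, \eqref{diss} holds with equality for $p=\partial_t\Psi(t,x)$ and $\xi=-\varepsilon\dot x$.
\end{proof}

\subsection{Length of the trajectories}

We first replace $y$ by a variable that is controlled by $x$.

\begin{lemma}\label{memory}
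Let $(x,y)$ solve \eqref{sys} on $[0,T]$ with $b=1$, so that $\zeta^2=1+a$. Define
\[
m(t)=e^{-t}x(0)+\int_0^te^{s-t}x(s)\,ds,\qquad d=x-m,\qquad h(t)=\gamma g(t)-e^{-t}\dot y(0),
\]
and $E(t,x)=\gamma F(x)-e^{-t}\ip{\dot y(0)}{x}$. Then $m(t)$ lies in the convex hull of $x([0,t])$, and almost everywhere:
\begin{itemize}
\item[(a)] $h\in\partial_xE(t,x)$, \ $\dot x=-ad-h$ \ and \ $\dot d=\dot x-d=-\zeta^2d-h$;
\item[(b)] $\displaystyle\frac{d}{dt}\Big[E(t,x)+\frac{|a|}2\|d\|^2\Big]=\partial_tE(t,x)-D$, where
\[
D=\begin{cases}\|\dot x\|^2+a\|d\|^2&\text{if }a\geq0,\\ \|h\|^2+|a|\zeta^2\|d\|^2&\text{if }a<0.\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
The point $m(t)$ is an average of values of $x$, and $\dot m=d$. From $\ddot y=-a\dot x-\dot y$ we get $\frac{d}{dt}(\dot y+ad)=-(\dot y+ad)$. Hence $\dot y=e^{-t}\dot y(0)-ad$, and (a) follows from $\dot x=\dot y-\gamma g$.

By Lemma \ref{brezis}, the derivative in (b) equals $\partial_tE+\ip{h}{\dot x}+|a|\ip{d}{\dot d}$. For $a\geq0$ substitute $h=-\dot x-ad$ and $\dot d=\dot x-d$. For $a<0$ substitute $\dot x=|a|d-h$ and $\dot d=-\zeta^2d-h$.
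\end{proof}

\begin{theorem}\label{length}
Let $(F_q)$ be a definable family of composite functions on $\R^n$. There is a constant $C$ such that, for all $q$, all $b,\gamma>0$, all $a>-b$ and every solution $(x,y)$ of \eqref{sys} with $F=F_q$:
\begin{itemize}
\item[(a)] on every compact interval $[t_1,t_2]$ of its domain,
\[
\int_{t_1}^{t_2}\|\dot x(t)\|\,dt\leq C\left(\zeta+\frac1\zeta\right)\diam x([t_1,t_2]);
\]
\item[(b)] if $x$ is defined and bounded on $[0,+\infty)$, then $(x(t),y(t))\to(\ol x,-\frac ab\ol x)$ for some $\ol x\in\crit F$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume that the exponential function is definable and that $R:=\diam x([t_1,t_2])>0$. The functions
\[
t\mapsto R^{-1}\big(x(t_1+t/b)-x(t_1)\big),\qquad t\mapsto R^{-1}\big(y(t_1+t/b)+\tfrac ab x(t_1)\big)
\]
solve \eqref{sys} with the parameters $(a/b,1,\gamma/b)$ and the objective $R^{-2}F(x(t_1)+R\,\cdot)$. These objectives form a definable family, and $\zeta$ is unchanged. So we assume $t_1=0$, $b=1$, $x(0)=0$ and $R=1$.

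In the notation of Lemma \ref{memory} we then have $\|x\|,\|m\|,\|d\|\leq1$. We regard $a$, $\gamma$ and $\dot y(0)$ as further parameters. Then $E$ and the functions $H$ and $\vartheta$ below range over fixed definable families. In each application of Theorem \ref{kl} we take $p=\partial_tE(t,x)$.

\emph{I. The case $\zeta\geq1$.} Here $a\geq0$. Take
\[
H(t,z_1,z_2)=E(t,z_1)+\tfrac12\|\sqrt a\,z_1-z_2\|^2,\qquad z=(x,\sqrt a\,m),\qquad \xi=(h+ad,-\sqrt a\,d).
\]
Then $\|z\|\leq\zeta$ and $\|\xi\|^2=D$. By Lemma \ref{memory}(b), \eqref{diss} holds with $\vartheta(r)=r$. Theorem \ref{kl} gives $\int\|\dot x\|\leq\int\|\xi\|\leq C\zeta$.

\emph{II. A first estimate for $\zeta<1$.} Here $-1<a<0$. Take
\[
H(t,z_1,z_2)=E(t,z_1)+\tfrac{\zeta^2}2\|z_2\|^2,\qquad z=\big(x,\zeta^{-1}\sqrt{|a|}\,d\big),\qquad\xi=\big(h,\zeta\sqrt{|a|}\,d\big).
\]
Again $\|\xi\|^2=D$, and now $\|z\|\leq2/\zeta$. Therefore
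\begin{equation}\label{first}
\int\big(\|h\|+\zeta\sqrt{|a|}\,\|d\|\big)\,dt\leq\frac C\zeta .
\end{equation}
Since $\|\dot x\|\leq\|h\|+|a|\|d\|$, this proves (a) for $\frac12\leq\zeta<1$.

\emph{III. The case $\zeta<\frac12$.} Now $\frac34<|a|<1$. By \eqref{first}, it remains to show that $\int\|d\|\leq C/\zeta$. We add a virial-type term to the energy and compactify the variable $d$.

For $V=\ip{x}{d}\|d\|^2$, Lemma \ref{memory}(a) gives
\begin{align*}
\dot V&\geq\tfrac34\|d\|^4-\|h\|\|d\|^3-3\|d\|^2\big(\zeta^2\|d\|+\|h\|\big)\\
&\geq\tfrac34\|d\|^4-4\|h\|\|d\|^2-3\zeta^2\|d\|^2
\ \geq\ \tfrac12\|d\|^4-16\|h\|^2-3\zeta^2\|d\|^2 .
\end{align*}
Hence $K(t,x,d)=E(t,x)+\frac{|a|}2\|d\|^2-\frac1{32}\ip{x}{d}\|d\|^2$ satisfies
\begin{equation}\label{virial}
\frac{d}{dt}K\leq p-\frac1{64}\big(\|h\|^2+\zeta^2\|d\|^2+\|d\|^4\big)=p-\frac{\zeta^4}{64}\big(k^2+r^2+r^4\big),
\end{equation}
where $k=\|h\|/\zeta^2$ and $r=\|d\|/\zeta$.

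The map $w\mapsto d=\zeta w/(1-\|w\|)$ is a $C^1$ diffeomorphism from the open unit ball onto $\R^n$. Its derivative is symmetric and positive definite. The largest eigenvalue is $\zeta(1+r)^2$, attained in the radial direction. Let
\[
H(t,x,w)=K\Big(t,x,\frac{\zeta w}{1-\|w\|}\Big)\quad\text{for }\|w\|<1,
\]
and $H=+\infty$ otherwise. The curve $z=(x,w)$ stays in a ball of radius $2$. Let $\xi$ be the spatial subgradient of $H$ with the components $h-\frac1{32}\|d\|^2d$ and $\nabla_wH$. The vector $\nabla_dK$ has norm at most $2\|d\|$ and radial component at least $\frac12\|d\|$. So $s=\|\xi\|/\zeta^2$ satisfies
\[
\tfrac12r(1+r)^2\leq s\leq k+4r+5r^3\leq10\max\{k,r,r^3\}.
\]
It follows that
\[
\min\{s^2,s^{4/3}\}\leq100(k^2+r^2+r^4)\qquad\text{and}\qquad\min\{s,s^{1/3}\}\geq r/2 .
\]
By \eqref{virial} and the first of these inequalities, \eqref{diss} holds with
\[
\vartheta(\rho)=\frac{\zeta^2}{6400}\min\big\{\rho/\zeta^2,\ (\rho/\zeta^2)^{1/3}\big\}.
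\]
By the second, $\vartheta(\|\xi\|)\geq\zeta\|d\|/12800$. Theorem \ref{kl} gives $\zeta\int\|d\|\leq C$, as required.

(b) Take $b=1$. By (a), $\dot x\in L^1$, so $x(t)$ has a limit $\ol x$. As $d(t)=\int_0^te^{s-t}\dot x(s)\,ds$, both $d$ and $\dot y=e^{-t}\dot y(0)-ad$ are integrable and tend to $0$. Hence $y=-\dot y-ax\to-a\ol x$ and $g\in L^1$. So $g$ tends to $0$ along a sequence of times tending to $+\infty$, and \eqref{closed} gives $0\in\partial F(\ol x)$.
\end{proof}

The polynomials of degree at most $j$ form a semi-algebraic family, which gives the following.

\begin{corollary}
If $F:\R^n\to\R$ is a polynomial of degree at most $j$, then all solutions of \eqref{din} satisfy \eqref{main} with a constant depending only on $n$ and $j$.
\end{corollary}

\begin{remark}[Sharpness]
Let $F(x)=x^2/2$, $b=1$ and $\gamma=\zeta^2<1$. Then \eqref{din} reads $\ddot x+2\zeta^2\dot x+\zeta^2x=0$. The solution starting at rest from $1$ has the successive extrema $(-\varrho)^k$, where $\varrho=\exp(-\pi\zeta/\sqrt{1-\zeta^2})$. Its ratio of length to diameter is
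\[
\frac1{1-\varrho}\geq\frac{\sqrt{1-\zeta^2}}{\pi\zeta}.
\]
So the order $\zeta^{-1}$ in \eqref{main} is optimal as $\zeta\to0$. If the Hessian term is deleted from \eqref{din}, the same computation shows that the ratio grows like $\sqrt\gamma$ for fixed $a$ and $b$. We do not know whether the term $\zeta$ in \eqref{main} is needed for large $\zeta$.
\end{remark}

\begin{remark}[Lipschitz objectives]
Apart from definability, the proof of Theorem \ref{length}(a) uses the subdifferential only through chain rules: along the trajectory and along $C^1$ selections of points and subgradients. Both hold for the Clarke subdifferential of a locally Lipschitz definable function \cite[Theorem 5.8]{ddkl}. So \eqref{main} also holds for that class, which is the one considered in \cite{cbfp}.
\end{remark}

\begin{remark}[The proximal system]
Consider \eqref{prox} with $(f,\Phi)$ in a definable family, $\Phi\in C^2$, $\|\nabla^2\Phi\|\leq L$, $a>0$ and $a+\gamma L<1$. Start the arc at time $0$, and let $\dot d=\dot x-bd$ with $d(0)=0$. As before, $\|d\|$ is at most the diameter of the arc and $\dot y=e^{-bt}\dot y(0)-ad$. Define, in the manner of a forward-backward envelope,
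\begin{align*}
H(t,x,d)={}&\min_u\Big\{\gamma f(u)-e^{-bt}\ip{\dot y(0)}{u}+\ip{\gamma\nabla\Phi(x)+ad}{u-x}+\tfrac12\|u-x\|^2\Big\}\\
&+\gamma\Phi(x)+\tfrac{a(1+b)}2\|d\|^2 .
\end{align*}
This function is $C^1$, and along the trajectory the minimizer is $x+\dot x$. Its spatial gradient is
\[
\xi=\big((\gamma\nabla^2\Phi(x)-I)\dot x-ad,\ a\dot x+a(1+b)d\big),
\]
so that
\[
\ip{\xi}{(\dot x,\dot d)}\leq-(1-a-\gamma L)\|\dot x\|^2-ab(1+b)\|d\|^2 .
\]
Hence $\|\xi\|$ is comparable to $\|\dot x\|+\|d\|$, and Theorem \ref{kl} applies with a linear $\vartheta$. The ratio of length to diameter is thus bounded in terms of the family, $a$, $b$ and $\gamma L$. We make no such claim for \eqref{prox} when $\gamma L$ is large.
\end{remark}

\subsection{The Newton limit and its convergence rates}

Equation \eqref{newton} says that $\nabla F(x(t))=e^{-bt}v$ for a fixed vector $v$. Its nonsmooth form is
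\begin{equation}\label{ns}
e^{-bt}v\in\partial F(x(t)).
\end{equation}
We therefore examine the critical values of the tilted functions $F_\tau=F-\tau\ip{v}{\cdot}$.

\begin{lemma}\label{tilt}
Let $F$ be composite and definable, $v\in\R^n$ and $R>0$. After finitely many points are removed, $(0,1)$ splits into open intervals on each of which the following holds.
\begin{itemize}
\item[(a)] The values of $F_\tau$ on $\{x\in\crit F_\tau:\|x\|\leq R\}$ are given by finitely many definable $C^1$ functions $\sigma_1(\tau)<\dots<\sigma_k(\tau)$.
\item[(b)] Let $\sigma$ be one of them, and fix $\tau$ and $\eta>0$. If $\|x\|\leq R$, $\xi\in\partial F_\tau(x)$ and $|F_\tau(x)-\sigma(\tau)|$ is small enough, then $|F_\tau(x)-\sigma(\tau)|\leq\eta\|\xi\|$.
\item[(c)] There are positive continuous definable functions $\delta$ and $\kappa$, with $\kappa$ integrable, such that for each such $\sigma$
\[
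|F_\tau(x)-\sigma(\tau)|\leq\|\xi\|\qquad\text{and}\qquad|\ip{v}{x}+\sigma'(\tau)|\leq\kappa(\tau)\|\xi\|
\]
whenever $\|x\|\leq R$, $\xi\in\partial F_\tau(x)$ and $|F_\tau(x)-\sigma(\tau)|\leq\delta(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are forms of the nonsmooth Sard and KL theorems \cite{bdls}, and we include the short arguments.

(a) Suppose that the critical values of some $F_\tau$ contain an interval. Select definably critical points $x(s)$ with $F_\tau(x(s))=s$. Then \eqref{chain} gives $1=0$. So each $F_\tau$ has finitely many critical values, and (D3) gives (a).

(b) If this fails, (D1) and (D2) provide definable $x(s)$ and $\xi(s)\in\partial F_\tau(x(s))$, for $s$ in an interval with endpoint $0$, such that $\|x(s)\|\leq R$, $F_\tau(x(s))=\sigma(\tau)+s$ and $\eta\|\xi(s)\|<|s|$. By \eqref{chain}, $1=\ip{\xi}{x'}$, so $\|x'(s)\|\geq\eta/|s|$. This contradicts Lemma \ref{area}.

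(c) For $s\in\R$ and $\tau$ in the domain of $\sigma$ put
\[
H_s(\tau,x)=\begin{cases}F_\tau(x)-\sigma(\tau)&\text{if }\|x\|<R+1,\\ s&\text{otherwise,}\end{cases}
\]
and let $H_s=+\infty$ for the other values of $\tau$. Let $\kappa_s$ be the function $\kappa_{H_s}$ for the ball of radius $R+2$. At points with $\|x\|>R+1$, $H_s$ has the value $s$ and the subgradient $0$. Comparing with such a point in \eqref{two} gives
\[
|\ip{v}{x}+\sigma'(\tau)|\leq\kappa_s(\tau)\|\xi\|
\]
whenever $\kappa_s(\tau)<+\infty$, $\|x\|\leq R$, $\xi\in\partial F_\tau(x)$ and $F_\tau(x)-\sigma(\tau)=s$.

By Lemma \ref{twopoint} and Fatou's lemma, the definable function
\[
\kappa=1+\kappa_0+\lim_{s\uparrow0}\kappa_s+\lim_{s\downarrow0}\kappa_s
\]
is integrable on the domain of $\sigma$, hence finite outside finitely many points. At every remaining $\tau$ we have $\kappa_s(\tau)\leq\kappa(\tau)$ for small $|s|$. Together with (b) for $\eta=1$ and (D2), this provides a definable $\delta(\tau)>0$ for which both inequalities hold. Take the largest $\kappa$ and the smallest $\delta$ over the finitely many $\sigma$, and remove their points of discontinuity.
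\end{proof}

Fix $a$, $b$, $x_0\in\dom F$ and $v\in\R^n$. For $\gamma\geq1$ let $(x_\gamma,y_\gamma)$ be a solution of \eqref{sys} on $[0,+\infty)$ with
\begin{equation}\label{init}
x_\gamma(0)=x_0,\qquad y_\gamma(0)=-(ax_0+\gamma v)/b,
\end{equation}
and let $g_\gamma\in\partial F(x_\gamma)$ be the associated subgradient. Thus $\dot y_\gamma(0)=\gamma v$. For smooth $F$, the choice $v=\nabla F(x_0)$ means that $x_\gamma$ starts at rest.

\begin{remark}
If $F(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$, then the $x_\gamma$ are uniformly bounded. Indeed, take $b=1$ and consider $\gamma^{-1}\big(E(t,x_\gamma)+\frac{|a|}2\|d_\gamma\|^2\big)$. It is at least $\|x_\gamma\|$ minus a constant, and its initial value does not depend on $\gamma$. By Lemma \ref{memory}(b) its derivative is at most $e^{-t}\|v\|\|x_\gamma\|$, so Gronwall's lemma applies.
\end{remark}

\begin{theorem}\label{limit}
Let $F$ be composite and definable, and suppose that the trajectories $x_\gamma$ given by \eqref{init} are uniformly bounded.
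\begin{itemize}
\item[(a)] There is $C$ such that, for all $\gamma\geq1$,
\[
\int_0^{+\infty}\|\dot x_\gamma(t)\|\,dt\leq C,\qquad\int_0^{+\infty}\|g_\gamma(t)-e^{-bt}v\|\,dt\leq\frac C\gamma .
\]
\end{itemize}
Every sequence $\gamma\to+\infty$ has a subsequence along which $x_\gamma$ converges pointwise to a curve $x$ of bounded variation with the following properties.
\begin{itemize}
\item[(b)] There is a finite set $J\subset(0,+\infty)$ such that, on $(0,+\infty)\setminus J$, the convergence is locally uniform, $x$ is locally of class $H^1$, and \eqref{ns} holds at every time. For $t\in J$, both $x(t^-)$ and $x(t^+)$ are critical points of $F-e^{-bt}\ip{v}{\cdot}$, and this function is no larger at $x(t^+)$ than at $x(t^-)$.
\item[(c)] The curve converges to some $\ol x\in\crit F$, and $F(x(t))-F(\ol x)=o(e^{-bt})$. If the structure is polynomially bounded, then also $\|x(t)-\ol x\|=O(e^{-\rho t})$ for some $\rho>0$.
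\item[(d)] For almost every $t$ such that $F$ is $C^2$ near $x(t)$ with a Hessian of constant rank,
\[
\dot x(t)=-b\,\nabla^2F(x(t))^\dagger\,\nabla F(x(t))-a\,\Pi(t)\big(x(t)-m(t)\big).
\]
Here $\dagger$ denotes the Moore-Penrose inverse, $\Pi(t)$ is the orthogonal projection onto $\ker\nabla^2F(x(t))$, and $\dot m=b(x-m)$ with $m(0)=x_0$. In particular, $a=0$ selects the Newton direction of least norm.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale time so that $b=1$, and let $\|x_\gamma\|\leq R$. We use the notation of Lemma \ref{memory}, so that $h_\gamma=\gamma(g_\gamma-e^{-t}v)$.

(a) The first bound follows from Theorem \ref{length}. Since $d_\gamma(t)=\int_0^te^{s-t}\dot x_\gamma(s)\,ds$ and $h_\gamma=-\dot x_\gamma-ad_\gamma$, we get $\int\|h_\gamma\|\leq(1+|a|)\int\|\dot x_\gamma\|$. This is the second bound.

(b) Put $c_\gamma(t)=F(x_\gamma(t))-e^{-t}\ip{v}{x_\gamma(t)}$. These functions are uniformly bounded from below and have a common initial value. Their derivatives
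\[
\dot c_\gamma=e^{-t}\ip{v}{x_\gamma}-\gamma^{-1}\ip{\dot x_\gamma+ad_\gamma}{\dot x_\gamma}
\]
are bounded from above by a constant $M$. By (a) and Helly's theorem we may pass to a subsequence along which $x_\gamma\to x$ and $c_\gamma\to c$ everywhere, and $g_\gamma(t)\to e^{-t}v$ almost everywhere. The curve $x$ has bounded variation, and $c(t)-Mt$ is nonincreasing. By dominated convergence, $d_\gamma\to d:=x-m$. By \eqref{closed}, for almost every $t$,
\begin{equation}\label{ae}
e^{-t}v\in\partial F(x(t)),\qquad c(t)=F(x(t))-e^{-t}\ip{v}{x(t)}.
\end{equation}

Consider the times for which $\tau=e^{-t}$ lies in one interval of Lemma \ref{tilt}. On a subset of full measure we have $c(t)=\sigma_{i(t)}(e^{-t})$ for some index $i(t)$. On compact subintervals the $\sigma_i$ are uniformly continuous and uniformly separated. As $c(t)-Mt$ is nonincreasing, it follows that $i(t)$ is nonincreasing. Thus there is a finite set $J$ such that, on each component $I$ of $(0,+\infty)\setminus J$, the equality $c(t)=\sigma(e^{-t})$ holds almost everywhere for a single $\sigma$. By monotonicity it holds everywhere on $I$. Monotone functions that converge pointwise to a continuous limit converge locally uniformly. Hence
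\[
G_\gamma(t):=c_\gamma(t)-\sigma(e^{-t})\to0\quad\text{locally uniformly on }I.
\]

On any compact subinterval of $I$, Lemma \ref{tilt}(c) therefore applies for large $\gamma$, with $\xi=h_\gamma/\gamma$. Write $\epsilon(t)=e^{-t}\kappa(e^{-t})$. We obtain $|\gamma G_\gamma|\leq\|h_\gamma\|$ and, by Lemma \ref{memory}(b),
\[
\frac{d}{dt}\Big[\gamma G_\gamma+\frac{|a|}2\|d_\gamma\|^2\Big]
=\gamma e^{-t}\big(\ip{v}{x_\gamma}+\sigma'(e^{-t})\big)-D_\gamma\leq\epsilon\|h_\gamma\|-D_\gamma .
\]
Because $\dot x_\gamma+h_\gamma+ad_\gamma=0$, there is $\nu>0$, depending only on $a$, such that
\[
D_\gamma\geq\nu\big(\|\dot x_\gamma\|^2+\|h_\gamma\|^2+|a|\|d_\gamma\|^2\big).
\]
Consequently
\begin{equation}\label{local}
\frac{d}{dt}\Big[\gamma G_\gamma+\frac{|a|}2\|d_\gamma\|^2\Big]+\nu\big(\|\dot x_\gamma\|^2+|a|\|d_\gamma\|^2\big)\leq\frac{\epsilon^2}{4\nu}.
\end{equation}
By (a), the bracket is bounded in $L^1_{\rm loc}(I)$. Testing \eqref{local} with nonnegative functions in $C^1_c(I)$ shows that $\dot x_\gamma$, and hence $h_\gamma$, is bounded in $L^2_{\rm loc}(I)$. So $x_\gamma\to x$ weakly in $H^1_{\rm loc}(I)$ and locally uniformly.

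By \eqref{closed}, the relations \eqref{ae} extend to all $t\in I$ and to the one-sided limits at the points of $J$. Since $c(t^+)\leq c(t^-)$, this proves (b).

(c) The limit $\ol x$ exists because $x$ has bounded variation. By \eqref{closed}, $\ol x\in\crit F$ and $c(t)\to F(\ol x)$. Let $I$ be the unbounded component. Lemma \ref{tilt}(c) with $\xi=0$ gives $\dot c(t)=e^{-t}\ip{v}{x(t)}$ on $I$. Hence
\[
F(x(t))-F(\ol x)=\int_t^{+\infty}e^{-s}\ip{v}{x(t)-x(s)}\,ds=o(e^{-t}).
\]

By Lemma \ref{tilt}(b) and (c), on compact subintervals of $I$ and for large $\gamma$ we have $|\gamma G_\gamma|\leq\eta_\gamma\|h_\gamma\|$, where $0\leq\eta_\gamma\leq1$ and $\eta_\gamma\to0$ almost everywhere. The $L^2$ bound on $h_\gamma$ and dominated convergence imply $\gamma G_\gamma\to0$ in $L^1_{\rm loc}(I)$. We may thus pass to the limit in \eqref{local} in the sense of distributions, using weak lower semicontinuity. This gives
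\[
\frac{d}{dt}\frac{|a|}2\|d\|^2+\nu\big(\|\dot x\|^2+|a|\|d\|^2\big)\leq\frac{\epsilon^2}{4\nu}\quad\text{almost everywhere on }I.
\]

The function $\kappa$ is definable in the original structure, since Lemma \ref{tilt} does not use the exponential. If this structure is polynomially bounded, integrability forces $\kappa(\tau)=O(\tau^{\rho_0-1})$ for some $\rho_0>0$, that is, $\epsilon(t)=O(e^{-\rho_0t})$. Take $0<\rho<\min\{\rho_0,\nu\}$ and $t_0\in I$. Multiplying the last inequality by $e^{2\rho t}$ and integrating yields
\[
\int_{t_0}^{+\infty}e^{2\rho t}\|\dot x(t)\|^2\,dt<+\infty .
\]
By the Cauchy-Schwarz inequality, $\int_t^{+\infty}\|\dot x\|=O(e^{-\rho t})$.

(d) The positive times outside $J$ with the stated property form an open set $O$. Differentiating $\nabla F(x(t))=e^{-t}v$ gives \eqref{newton} almost everywhere on $O$. This determines the component of $\dot x$ orthogonal to the kernel.

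Fix $t\in O$. By the constant rank theorem, $\nabla F$ maps a small neighborhood of $x(t)$ onto a $C^1$ manifold whose tangent space at $\nabla F(x(t))$ is $(\ker\nabla^2F(x(t)))^\perp$. For almost every $t$ and large $\gamma$, the vector
\[
h_\gamma(t)/\gamma=\nabla F(x_\gamma(t))-\nabla F(x(t))
\]
is a shrinking secant of this manifold. Thus $\|\Pi(t)h_\gamma(t)\|=o(\|h_\gamma(t)\|)$ as $\gamma\to+\infty$. As in (c), it follows that $\Pi h_\gamma\to0$ in $L^1_{\rm loc}(O)$. Passing to the weak limit in $\Pi\dot x_\gamma=-a\Pi d_\gamma-\Pi h_\gamma$ gives $\Pi\dot x=-a\Pi d$.
\end{proof}

\begin{remark}
The order $1/\gamma$ in (a) cannot be improved when the limit is nonconstant: for $a=0$, the second integral equals $\gamma^{-1}$ times the length of $x_\gamma$. The limit may also jump at time $0$, and we do not claim that it is independent of the subsequence. The rates in (c) concern the limit curve. For fixed $\gamma$ and a \L{}ojasiewicz exponent above $\frac12$, the known rates are polynomial \cite{bc,mfo}.
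\end{remark}

\begin{remark}\label{notkl}
Definability cannot be replaced by the KL property of $F$ in Theorems \ref{length} and \ref{limit}. Let $k(s)=\sin\frac1{s-1}$ and
\[
F(x_1,x_2)=\tfrac12x_1^2+e^{-1/(x_1-1)^2}\big(x_2-k(x_1)\big)^2,
\]
where the second term is $0$ for $x_1=1$. This function is $C^\infty$, and its only critical point is a nondegenerate minimizer. It is therefore a KL function with exponent $\frac12$.

Take $a=0$, $b=1$, $x_0=(2,k(2))$ and $v=\nabla F(x_0)=(2,0)$. Then $\dot x_\gamma=\gamma(e^{-t}v-\nabla F(x_\gamma))$. The strip $|x_2|\leq1$ is invariant, and $\partial_1F-x_1$ is bounded on it. So the trajectories are uniformly bounded.

Suppose that their lengths were bounded along a sequence $\gamma\to+\infty$. Helly's theorem would give a limit of bounded variation with $\nabla F(x(t))=e^{-t}v$ almost everywhere. This equation forces $x(t)=(2e^{-t},k(2e^{-t}))$ for $t\neq\ln2$, and no function of bounded variation agrees with that curve almost everywhere. Hence the lengths tend to $+\infty$.
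\end{remark}

\end{document}
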